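\documentclass[10pt]{article}
\usepackage[total={6in,9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\usepackage[noadjust]{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Re{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\Ex{\mathbb{E}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\E{\mathbf{E}}\def\H{\mathbf{H}}\def\I{\mathbf{I}}\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}\def\S{\mathbf{S}}\def\T{\mathbf{T}}\def\U{\mathbf{U}}
\def\W{\mathbf{W}}\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\V{\mathbf{V}}\def\Th{\mathbf{\Theta}}
\def\cD{\mathcal{D}}\def\cG{\mathcal{G}}\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}\def\cZ{\mathcal{Z}}
\def\one{\mathbf{1}}\def\eps{\varepsilon}
\renewcommand{\le}{\leqslant}\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\rms}{rms}
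\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Minimax-Optimal Denoiser-Driven Hyperspectral Fusion\\ for Scenes with Arbitrary Spatial Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperspectral--multispectral (HS-MS) fusion estimates a sharp image with many bands from a blurred, decimated HS image and a sharp MS image with few bands. Plug-and-play fusion with kernel denoisers is known to converge, but this does not say whether its output is close to the true image. We determine how accurately fusion can be performed when the spectrum of a pixel is approximately an unknown $s$-H\"older function of its $d$ MS values and the pixels are arranged in an arbitrary way. On any fixed HS grid, no method is consistent. If the HS grid has a random, known orientation and offset, and the frequency response of the blur has no zero, then the minimax mean squared error from about $n$ HS pixels has order
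\[
\eta^2+(\sigma^2/n)^{\alpha/(1+\alpha)}+n^{-\min\{\alpha,\,(1+\alpha)/4\}},\qquad \alpha=2s/d\le1,
\]
up to a logarithmic factor when $\alpha\in\{1/3,1\}$. Here $\sigma$ is the noise level and $\eta$ is the model error. The rate is attained by $O(\log n)$ plug-and-play iterations with kernel denoisers. The exponent $(1+\alpha)/4$ is the exact cost of aliasing: the upper bound comes from the Stein--Tomas restriction theorem, and the lower bound from a pattern of concentric rings. We also bound the error of the fixed point for any cascade of kernel denoisers, and show that $n^{1/4}$ is the threshold on the number of materials for exact recovery. For an arbitrary blur, the decimation can still be undone at the above rate, up to logarithmic factors.
\end{abstract}

\section{Introduction}

An HS sensor records many spectral bands on a coarse grid, and an MS sensor records a few bands on a fine grid. HS-MS fusion asks for all the bands on the fine grid~\cite{simoes}. There are far more unknowns than measurements, so every method relies on a prior.

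The HyDeFuse algorithm of Kumar, Unni, and Chaudhury~\cite{hydefuse} takes its prior from a cascade of two kernel denoisers, which average pixels that look alike in a guide image. They prove that the resulting plug-and-play (PnP) iteration is a contraction, and they point out that this leaves the quality of the reconstruction unexplained. We study that question here: how close is the reconstruction to the ground truth, and could any other method come closer?

\subsection{Literature review}

Recovery guarantees for fusion are mainly of two types. Matrix factorization results assume a linear mixture model with pure HS pixels and few materials in every HS pixel~\cite{li,liu}. Tensor results assume that the image or its abundance maps have low rank in the spatial directions~\cite{kanatsoulis,prevost}; the recent work~\cite{song} extends this approach to unregistered pairs. Both types restrict how the materials are laid out in space.

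A separate line of work learns a map from guide values to spectra by matching the coarse observations. It includes classification-based fusion~\cite{zhukov} and pixel-to-pixel networks~\cite{lutio}. We know of no minimax theory for these methods. For PnP, convergence with kernel denoisers is well understood~\cite{sreehari,athalye,hydefuse}. Recovery guarantees are available under restricted eigenvalue conditions or random measurement matrices~\cite{kamilov,gavaskar}, and for MMSE denoisers and their network approximations~\cite{wolf}.

\subsection{Motivation}

A kernel denoiser expresses the belief that pixels with similar guide values have similar spectra. If we could observe the spectra of $n$ independently chosen pixels, this would be nonparametric regression. The optimal squared error would be $n^{-\alpha/(1+\alpha)}$ at a fixed noise level~\cite{stone} and $n^{-\alpha}$ without noise~\cite{kohler}.

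An HS sensor instead observes mixtures of pixels, and it observes them on a lattice. If two crops alternate with the period of the lattice, every HS pixel sees the same mixture and the two spectra cannot be separated. One can exclude such scenes by assumption. We keep all scenes and assume only that the position and orientation of the HS grid are unrelated to the ground. This supplies just three random numbers, however large the image is. The problem is to find out how much of the benefit of $n$ independent samples they provide.

\subsection{Contribution}

\begin{enumerate}
\item \textbf{Accuracy of PnP fusion}. For every scene and every cascade of symmetric kernel denoisers, the iterates stay close to those that would be computed from an HS image with no decimation (Theorem~\ref{thm:iter}). The bound depends on how many HS pixels the denoiser averages over, and not on the shape of its weights.

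\item \textbf{Exact recovery}. We bound the error of the fixed point (Theorem~\ref{thm:fix}). A scene with $o(n^{1/4})$ materials of comparable area is recovered exactly for most placements of the HS grid, provided it can be recovered stably without decimation. There is a scene with $O(n^{1/4})$ such materials for which every placement fails.

\item \textbf{Minimax rate}. Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds over all fusion methods. For Lipschitz spectra, four MS bands, and no noise, the optimal error is $n^{-3/8}$, against $n^{-1/2}$ for independent samples. With seven or more bands, the lattice is as good as independent sampling. Theorem~\ref{thm:blur} treats blurs that cannot be inverted.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:back} sets up the model, and Section~\ref{sec:algo} describes the algorithm and the denoisers. The theorems are stated and proved in Section~\ref{sec:analysis}. The propositions and lemmas are proved in Section~\ref{sec:app}.

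\section{Background}\label{sec:back}

\subsection{Forward Model}

We measure length in HS pixels. The scene occupies $\Omega=[0,M)^2$, where $M\ge4$ is an integer, and $n=M^2$. It is divided into $N=r^2n$ half-open MS pixels of side $1/r$, where the integer $r\ge3$ is the decimation factor. The ground truth $\Z\in\Re^{N\times L}$ is observed through
\begin{equation}\label{eq:model}
\Y_h=\A\Z+\Th_h,\qquad \Y_m=\Z\R+\Th_m,\qquad \A=\S\B,
\end{equation}
where
\begin{itemize}
\item[(i)] $\B$ is periodic convolution on the MS grid with a finitely supported kernel $b\ge0$ of sum $1$;
\item[(ii)] $\S$ reads the MS pixels that contain a point of $\Lambda=\Q_\theta(\bbZ^2+t)$, where $\Q_\theta$ is rotation by $\theta$;
\item[(iii)] $\R\in\Re^{L\times d}$ is the spectral response, of rank $d<L$;
\item[(iv)] given $\Lambda$, the entries of $\Th_h$ are independent $\mathcal N(0,\sigma^2)$, while $\Z$ and $\Th_m$ are deterministic.
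\end{itemize}
We call $(\theta,t)$ the \emph{pose}. It is known to the algorithm and, unless stated otherwise, uniform on $[0,2\pi)\times[0,1)^2$. The usual decimation is the case $\theta=0$. For every pose, distinct lattice points lie in distinct MS pixels, and $\Omega$ contains at most $(M+\sqrt2)^2\le2n$ of them.

\subsection{Variable Reduction}\label{sec:reduce}

Theorems~\ref{thm:iter} and~\ref{thm:fix} concern the full model~\eqref{eq:model}. For the minimax problem, one band is enough. When $\Th_m=0$, the MS image determines the component of each spectrum in the range of $\R$. Multiplying $\Y_h$ by an orthonormal basis of $\ker\R^\top$ leaves $L-d$ separate problems of the form
\begin{equation}\label{eq:scalar}
y=\A z+\vartheta,\qquad z\in\Re^N,\quad \vartheta\sim\mathcal N(0,\sigma^2\I).
\end{equation}
Each comes with a known \emph{guide} $p=(p_1,\dots,p_N)$, formed by the rows of $\Y_m$ and scaled so that $p_i\in[0,1]^d$.

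Fix $d\ge2$, $0<s\le1$, and $\sigma,\eta\in[0,1]$, and put $\alpha=2s/d\le1$. Let $\cZ(p)$ be the set of all $z\in\Re^N$ for which some $z^\circ\in[-1,1]^N$ satisfies
\begin{equation}\label{eq:class}
|z^\circ_i-z^\circ_j|\le|p_i-p_j|^s\quad(1\le i,j\le N),\qquad \frac1N\sum_i(z_i-z_i^\circ)^2\le\eta^2 .
\end{equation}
No condition is placed on the guide. The parameter $\eta$ allows for spectral variability and for noise in the guide. For example, perturbing the guide with root mean square $\sigma_m$ under a fixed $s$-H\"older map costs $\eta\le\sigma_m^s$. The upper bounds also apply when $p_i$ is any $d$-dimensional feature of $\Y_m$, such as a patch.

\subsection{Definitions and Notations}

We identify an image $u\in\Re^N$ with the function on $\Omega$ that is constant on each pixel, and write $\|u\|_q$ for its $L^q(\Omega)$ norm. Thus $\|u\|^2:=\|u\|_2^2=r^{-2}\sum_iu_i^2$. For several bands, squared norms are added. HS data carry the ordinary Euclidean norm, so the adjoint of $\A$ is $\A^*=r^2\A^\top$, and $\|\A\|^2\le r^2$. For a random image $\X$, put
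\[
\rms(\X)=\big(\Ex\|\X\|^2/n\big)^{1/2}.
\]
This is a norm, and $\rms(\X-\Z)^2$ is the mean squared error per pixel.

For a coordinate vector $e\in\Re^2$, let $\Delta_e$ be the difference between neighboring MS pixels in direction $e$, taken periodically for images. Set
\[
a=1+r\max_e\|\Delta_eb\|_1\le3r,
\]
where $\|\cdot\|_1$ of a kernel is the sum of its absolute values. The $r\times r$ box blur has $a=3$ for every $r$. We write $\widehat F(\xi)=\int F(x)e^{-2\pi i\xi\cdot x}dx$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is stated.

\section{Fusion Algorithm}\label{sec:algo}

\subsection{Plug-and-Play Framework}

We use the iteration of~\cite{hydefuse}, without its spectral subspace reduction, and allow the denoiser to vary:
\begin{equation}\label{eq:pnp}
\X_k=\cD_k\big(\X_{k-1}-\gamma\nabla\ell(\X_{k-1})\big),\qquad
\ell(\X)=\frac12\|\A\X-\Y_h\|^2+\frac\lambda2\|\X\R-\Y_m\|^2 .
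\end{equation}
Here $\lambda\ge0$ and $0<\gamma\le1/\beta$, where $\beta=\sup_{\theta,t}\|\A\|^2+\lambda\|\R\|^2$. The start $\X_0$ and the denoisers may depend on $\Y_m$, but not on the pose or on $\Th_h$.

Averaging over $t$ gives $\Ex\,\A^*\A=\B^\top\B$. In particular, $\beta\ge1$ and $\gamma\le1$. We define the \emph{aliasing operator} $\H=\A^*\A-\B^\top\B$ and the two gradient-step operators
\begin{equation}\label{eq:G}
\overline\cG(\X)=\X-\gamma\big(\B^\top\B\X+\lambda\X\R\R^\top\big),\qquad \cG(\X)=\overline\cG(\X)-\gamma\H\X .
\end{equation}
Both are self-adjoint with spectrum in $[0,1]$. The operator $\cG$ is the linear part of the gradient step in~\eqref{eq:pnp}, and $\overline\cG$ is its counterpart without decimation.

\subsection{Kernel Denoiser}

By a \emph{kernel denoiser} we mean an operator $\cD$ that multiplies each band by a doubly stochastic matrix $\D$, which may vary with the band. This includes the symmetric denoisers of~\cite{sreehari} and the cascade of~\cite{hydefuse}. We describe $\cD$ by three numbers:
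\begin{align*}
\eps(\cD)&=r^2\times\text{the largest sum of squares in a row or column of any of its matrices},\\
\mu(\cD)&=\|\cD\circ\overline\cG\|,\\
\delta(\cD)&=\rms\big(\cD(\Z+\gamma\lambda\Th_m\R^\top)-\Z\big).
\end{align*}
A denoiser that averages uniformly over sets of area $m$ has $\eps=1/m$, whatever their shapes. The number $\mu$ is the contraction factor without decimation. It can be computed from the MS image, and it is less than $1$ for the cascade of~\cite{hydefuse} by Theorem~1 of that paper with $\S=\I$. When $\lambda\Th_m=0$, the number $\delta$ is the distortion that $\cD$ causes to the ground truth.

\begin{prop}\label{prop:cascade}
If $\cV$ and $\cW$ are kernel denoisers, then so is $\cV\circ\cW$, and
\[
\eps(\cV\circ\cW)\le\min\{\eps(\cV),\eps(\cW)\},\qquad \mu(\cV\circ\cW)\le\mu(\cW).
\]
Suppose $\cW$ averages over the classes of a partition, and at least a fraction $\phi$ of the pixels of each class have their blur footprint inside that class. Then $\mu(\cW)^2\le1-\gamma\phi$.
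\end{prop}

For the optimal rate we use a version of the cluster kernel in~\cite{hydefuse} with hard assignments, equal cluster sizes, and no spatial window. Fix a surjection $\Gamma:[0,1]\to[0,1]^d$ with $|\Gamma(u)-\Gamma(v)|\le C_d|u-v|^{1/d}$, such as a Peano curve~\cite{milne}. Choose a preimage of each $p_i$ and sort the pixels by these preimages. For an integer $1\le K\le n$, cut the sorted list at the positions $\lfloor jN/K\rfloor$, and let $\W_K$ average over the resulting $K$ clusters. Ordering pixels by similarity is a known idea in denoising~\cite{ram}.

\begin{prop}\label{prop:cluster}
The matrix $\W_K$ is a doubly stochastic orthogonal projection, and $\eps(\W_K)\le2K/n$. For $z,z^\circ$ as in~\eqref{eq:class}, and $C$ depending only on $d$,
\[
\rms(\W_Kz^\circ-z^\circ)\le CK^{-\alpha/2},\qquad \rms(\W_Kz-z)\le CK^{-\alpha/2}+\eta .
\]
\end{prop}

\section{Recovery Analysis}\label{sec:analysis}

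\subsection{Aliasing Operator}

The operator $\H$ need not be small, since $\S$ discards most of the image. We show that it becomes small when it is followed by a kernel denoiser. The tool is the planar Stein--Tomas theorem~\cite{tomas,stein}: for $F\in L^1(\Re^2)\cap L^{6/5}(\Re^2)$,
\begin{equation}\label{eq:ST}
\frac1{2\pi}\int_0^{2\pi}|\widehat F(\cos\theta,\sin\theta)|^2\,d\theta\le C\|F\|_{6/5}^2 .
\end{equation}
It leads to the first of the following two variance bounds.

\begin{lemma}\label{lem:var}
For an image $F$, let $\|F\|_*=\|F\|_{6/5}+r\sum_e\|\Delta_eF\|_{6/5}$. Then
\[
\Ex\Big|\sum_{v\in\Lambda\cap\Omega}F(v)-\int_\Omega F\Big|^2\le C\min\big\{\|F\|_*^2,\ \sqrt n\,\|F\|_2^2\big\}.
\]
\end{lemma}

We apply the lemma to each row of the denoiser. Define
\[
\psi(\eps)=\min\{\eps^{1/3},\sqrt n\,\eps\}.
\]

\begin{prop}\label{prop:alias}
Let $\D$ be doubly stochastic with $\eps(\D)\le\eps$, and let $u$ be a deterministic image. Then
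\begin{equation}\label{eq:alias}
\Ex\|\D\H u\|^2\le C\,\psi(\eps)\min\big\{a^2\|u\|^2,\ r^2\|\B u\|^2\big\}.
\end{equation}
Moreover, for every pose, $\Ex_\vartheta\|\gamma\D\A^*\vartheta\|^2\le\sigma^2\eps n$.
\end{prop}

\subsection{Accuracy of the Iterates}

\begin{thm}\label{thm:iter}
Let $\Z$ be any image, and let $\cD_1,\cD_2,\dots$ be kernel denoisers with parameters $\eps_j,\mu_j,\delta_j$. Put $e_0=\rms(\X_0-\Z)$ and $e_j=\mu_je_{j-1}+\delta_j$. Then the iterates~\eqref{eq:pnp} satisfy
\begin{equation}\label{eq:iter}
\rms(\X_k-\Z)\le e_k+\sum_{j=1}^k\Big(Ca\sqrt{\psi(\eps_j)}\;e_{j-1}+\sigma\sqrt{L\eps_j}\Big).
\end{equation}
\end{thm}

\begin{proof}
Let $\E_j=\X_j-\Z$ and $\U_j=\cD_j(\Z+\gamma\lambda\Th_m\R^\top)-\Z$. Substituting~\eqref{eq:model} into~\eqref{eq:pnp} gives
\begin{equation}\label{eq:err}
\E_j=\cD_j\cG(\E_{j-1})+\U_j+\gamma\cD_j(\A^*\Th_h).
\end{equation}
Define $\overline\E_0=\E_0$ and $\overline\E_j=\cD_j\overline\cG(\overline\E_{j-1})+\U_j$. These are the errors of the same algorithm when it is given $\B\Z$ in place of $\Y_h$. They are deterministic, and $\rms(\overline\E_j)\le e_j$. By~\eqref{eq:G},
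\[
\E_j-\overline\E_j=\cD_j\cG(\E_{j-1}-\overline\E_{j-1})-\gamma\cD_j(\H\overline\E_{j-1})+\gamma\cD_j(\A^*\Th_h).
\]
The operator $\cD_j\cG$ is nonexpansive for every pose. Proposition~\ref{prop:alias}, applied to each band, bounds the other two terms. Hence
\[
\rms(\E_j-\overline\E_j)\le\rms(\E_{j-1}-\overline\E_{j-1})+Ca\sqrt{\psi(\eps_j)}\,e_{j-1}+\sigma\sqrt{L\eps_j}.
\]
Summing over $j$ proves~\eqref{eq:iter}.
\end{proof}

For a single denoiser with $\mu<1$, as in HyDeFuse, the theorem gives
\[
\rms(\X_k-\Z)\le\mu^ke_0+\frac{\delta+Ca\,\eps^{1/6}(e_0+k\delta)}{1-\mu}+k\sigma\sqrt{L\eps}.
\]
This does not involve the contraction factor of the decimated problem. As we see next, that factor can equal $1$ for every pose.

\subsection{Fixed-Point Analysis}

\begin{thm}\label{thm:fix}
Let $\Z$ be any image, and let $\cD_j=\cD$ have parameters $\eps,\delta$, and $\mu<1$. Outside a set of poses of probability at most
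\[
\frac{Ca^2L\,n^{3/2}\eps^2}{(1-\mu)^2},
\]
the iterates~\eqref{eq:pnp} converge linearly to a unique fixed point $\X^*$, and
\[
\Big(\frac1n\,\Ex_{\Th_h}\|\X^*-\Z\|^2\Big)^{1/2}\le\frac{4\,(\delta+\sigma\sqrt{L\eps})}{1-\mu}.
\]
\end{thm}

\begin{proof}
The Hilbert--Schmidt norm of $\cD$ satisfies $\|\cD\|_{\rm F}^2\le LN\eps/r^2=Ln\eps$. Apply~\eqref{eq:alias} to the images under $\cD$ of an orthonormal basis and add. This gives
\[
\Ex\|\cD\H\cD\|_{\rm F}^2\le Ca^2\psi(\eps)\,Ln\eps\le Ca^2Ln^{3/2}\eps^2 .
\]
By Markov's inequality, $\|\cD\H\cD\|\le(1-\mu)/2$ outside a set of the stated probability. For such a pose, $\cP=\cD\cG$ satisfies
\[
\|\cP^2\|=\big\|(\cD\overline\cG\cD-\gamma\cD\H\cD)\,\cG\big\|\le\frac{1+\mu}2 .
\]
So the iteration converges linearly to a unique fixed point, and
\[
\|(\I-\cP)^{-1}\|=\|(\I+\cP)(\I-\cP^2)^{-1}\|\le\frac4{1-\mu}.
\]
The error bound follows from the limit of~\eqref{eq:err} and the noise bound in Proposition~\ref{prop:alias}.
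\end{proof}

Consider noiseless data from a scene in which every MS pixel consists of one of $K$ materials. Suppose the materials have distinct MS signatures and each covers an area of at least $cn/K$. Averaging over the materials gives $\delta=0$ and $\eps\le K/(cn)$. Theorem~\ref{thm:fix} then yields $\X^*=\Z$, except with probability $O(K^2/\sqrt n)$ when $a$, $L$, and $(1-\mu)^{-1}$ are bounded. Thus $K=o(n^{1/4})$ materials are recovered exactly, however they are arranged.

The following construction shows that the exponent $1/4$ is sharp. Divide the plane into $K$ equal sectors around the center $o$ of $\Omega$, numbered consecutively. Let $T_j$ be the set of points $x$ in the middle third (by angle) of sector $j$ such that
\[
M/8\le|x-o|\le M/4,\qquad \dist\big(|x-o|-j/100,\ \bbZ\big)\le1/100 .
\]
So $T_j$ is a family of concentric arcs, one HS pixel apart. Let $E_j$ be the union of the MS pixels that meet $T_j$.

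\begin{lemma}\label{lem:rings}
Let $K$ be the least multiple of $100$ that exceeds $3000\,n^{1/4}$, and let $n$ be sufficiently large. Then the sets $E_j$ are disjoint. Each has area at least $cn^{3/4}$ and periodic distance at least $cn^{1/4}$ from the part of $\Omega$ outside its sector. For every pose, there is a $j$ with $\S\one_{E_j}=0$.
\end{lemma}

Take $\B=\I$, $\lambda=0$, and $\gamma=r^{-2}$, and let the materials occupy $E_1,\dots,E_K$ and the rest of $\Omega$. Then $\mu=1-r^{-2}$ and $\eps=O(n^{-3/4})$. Yet for every pose some material is absent from the HS image, so no method can determine its spectrum.

\subsection{Minimax Rate}

We now turn to problem~\eqref{eq:scalar}. An estimator $\widehat z$ is any measurable function of the guide, the pose, and $y$. We call the blur \emph{invertible} if the modulus of the frequency response of $b$ is bounded below by some $b_0>0$. Put
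\begin{equation}\label{eq:rate}
R_n=\eta^2+\Big(\frac{\sigma^2}n\Big)^{\alpha/(1+\alpha)}+n^{-\min\{\alpha,\,(1+\alpha)/4\}} .
\end{equation}

\begin{prop}\label{prop:lower}
Suppose the blur is invertible. There are $c,n_0>0$, depending only on $b,r,d,s$, such that the following hold for $n\ge n_0$.
\begin{itemize}
\item[(a)] For every fixed pose, there is a guide $p$ such that every estimator has mean squared error at least $c$ on some $z\in\cZ(p)$, even if $\sigma=\eta=0$.
\item[(b)] There are a guide $p$ and a probability distribution on $\cZ(p)$ under which, for every pose, every estimator has mean squared error at least $cR_n$.
\end{itemize}
\end{prop}

Part (a) shows that the pose cannot be fixed in advance. By part (b), neither another distribution of poses nor a pose chosen after seeing the MS image can beat $R_n$. Our main result is that a uniform pose attains this limit.

\begin{thm}\label{thm:main}
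Suppose the blur is invertible and $\alpha\notin\{1/3,1\}$. There are $c,C,n_0>0$, depending only on $b,r,d,s$, such that for all $n\ge n_0$ and $\sigma,\eta\in[0,1]$,
\[
cR_n\le\inf_{\widehat z}\ \sup_p\ \sup_{z\in\cZ(p)}\rms(\widehat z-z)^2\le CR_n .
\]
The upper bound is attained by $O(\log n)$ iterations of~\eqref{eq:pnp} with the denoisers $\W_K$. For $\alpha\in\{1/3,1\}$, the same holds with the last term of~\eqref{eq:rate} multiplied by $\log^2n$ in the upper bound.
\end{thm}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower}(b) by averaging over the pose.

For the upper bound, take $\lambda=0$, $\gamma=r^{-2}$, and $\X_0=0$. Then $\mu(\W_K)\le\mu:=1-b_0^2/r^2$ for every $K$, and $8/9\le\mu<1$. Let
\[
K_*=\min\big\{n,\ (n/\sigma^2)^{1/(1+\alpha)}\big\},
\]
with $K_*=n$ if $\sigma=0$. Then $K_*\ge1$ and
\begin{equation}\label{eq:Kstar}
K_*^{-\alpha}\le R_n,\qquad \sigma^2K_*/n\le R_n .
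\end{equation}
At step $j$, use the denoiser $\W_{K_j}$ with $K_j=\lfloor\mu^{1-j}\rfloor$. Stop at the last $k$ with $\mu^{1-k}\le K_*$, and let $\widehat z$ be that iterate. Thus $k=O(\log n)$ and $K_k\ge\mu K_*/2$.

By Proposition~\ref{prop:cluster}, $\delta_j\le C\mu^{j\alpha/2}+\eta$ and $\eps_j\le2K_j/n$. Since $e_0\le2$ and $\alpha/2<1$,
\[
e_j\le2\mu^j+\sum_{i=1}^j\mu^{j-i}\big(C\mu^{i\alpha/2}+\eta\big)\le C\big(\mu^{j\alpha/2}+\eta\big).
\]
Insert this in~\eqref{eq:iter}. The $K_j$ are comparable to a geometric sequence, so $\sum_j\eps_j^{1/6}\le C$ and $\sum_j\eps_j^{1/2}\le C\sqrt{K_*/n}$. Therefore
\begin{equation}\label{eq:sum}
\rms(\widehat z-z)\le C\Big(K_*^{-\alpha/2}+\eta+\sigma\sqrt{K_*/n}+\sum_{j=1}^k\sqrt{\omega(K_j)}\Big),
\end{equation}
where
\begin{equation}\label{eq:omega}
\omega(K)=K^{-\alpha}\psi(K/n)=
\begin{cases}
K^{1-\alpha}\,n^{-1/2},&1\le K\le n^{1/4},\\
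K^{1/3-\alpha}\,n^{-1/3},&n^{1/4}\le K\le n.
\end{cases}
\end{equation}
If $\alpha\le1/3$, the maximum of $\omega$ is $\omega(n)=n^{-\alpha}$. If $\alpha\ge1/3$, it is $\omega(n^{1/4})=n^{-(1+\alpha)/4}$. In both cases it equals the last term of~\eqref{eq:rate}.

For $\alpha\notin\{1/3,1\}$, both powers of $K$ in~\eqref{eq:omega} are nonzero. The terms of the sum in~\eqref{eq:sum} then decay geometrically away from the maximum, and the sum is at most $C\sqrt{\max\omega}$. For the two remaining values, it is at most $k\sqrt{\max\omega}$. Together with~\eqref{eq:Kstar}, this completes the proof.
\end{proof}

Since $\alpha/(1+\alpha)<\min\{\alpha,(1+\alpha)/4\}$ for $\alpha<1$, fusion at a fixed noise level $\sigma>0$ then has the same rate as regression from $n$ independent, unmixed pixels. Aliasing determines the rate when $\alpha>1/3$ and the noise and model error are small.

The upper bound uses invertibility only to control $\mu(\W_K)$. Consider any blur, step size, and guide for which $\mu(\W_K)\le\mu$ for all $K\le K_*$, where $1/2\le\mu<1$. The same proof applies, with a constant that depends only on $a,d,s,\mu$.

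\subsection{Arbitrary Blur}

Some condition on the blur is needed to recover $z$ for all guides. For instance, the Starck--Murtagh filter used in~\cite{simoes,hydefuse} annihilates an image whose columns alternate in sign. It is still meaningful to ask for $\B z$, the image that the HS optics would produce without decimation. This requires no condition at all.

\begin{thm}\label{thm:blur}
For every blur there is an estimator such that, for every guide $p$ and every $z\in\cZ(p)$,
\[
\rms(\B\widehat z-\B z)^2\le CR_n\log^4n ,
\]
where $C$ depends only on $r,d,s$.
\end{thm}

\begin{proof}
Let $J=\lfloor\log_2K_*\rfloor$. For a tuple of images $v=(v^0,\dots,v^J)$, define
\[
\Phi v=\sum_{j=0}^J2^{-j\alpha/2}\,\W_{2^j}v^j,\qquad \C=\Phi^*\B^\top\B\Phi,\qquad \widehat\C=\Phi^*\A^*\A\Phi .
\]
Then $\|\C\|\le\|\Phi\|^2\le\tau_0:=(1-2^{-\alpha})^{-1}$. The partitions defining the $\W_{2^j}$ are nested, so $\Phi$ has rank at most $K_*$.

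Let $v_*$ have components $v_*^0=\W_1z^\circ$ and $v_*^j=2^{j\alpha/2}(\W_{2^j}-\W_{2^{j-1}})z^\circ$. Then $\Phi v_*=\W_{2^J}z^\circ$. With $\zeta=z-\Phi v_*$, Proposition~\ref{prop:cluster} and~\eqref{eq:Kstar} give
\begin{equation}\label{eq:vstar}
\|v_*\|^2\le Cn\log n,\qquad \|\zeta\|^2\le CnR_n .
\end{equation}
For deterministic $w$, the second bound in~\eqref{eq:alias} and the inequality $\omega\le R_n$ give
\begin{equation}\label{eq:Chat}
\Ex\|(\widehat\C-\C)w\|^2=\sum_{j=0}^J2^{-j\alpha}\,\Ex\|\W_{2^j}\H\Phi w\|^2\le CR_n\log n\,\langle w,\C w\rangle .
\end{equation}

Put $\tau_k=2^{-k}\tau_0$ and $\T_k=\C+\tau_k\I$. Starting from $v_0=0$, compute
\[
v_k=v_{k-1}+(\T_k+\widehat\C)^{-1}\Phi^*\A^*(y-\A\Phi v_{k-1}),
\]
and return $\widehat z=\Phi v_m$ with $m=\lceil\log_2n\rceil$. The errors $w_k=v_k-v_*$ satisfy
\[
(\T_k+\widehat\C)w_k=\T_kw_{k-1}+\Phi^*\A^*(\A\zeta+\vartheta).
\]
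We compare them with the deterministic sequence given by $\bar w_0=-v_*$ and $(\T_k+\C)\bar w_k=\T_k\bar w_{k-1}$.

On an eigenvector of $\C$ with eigenvalue $x$, step $k$ of this sequence multiplies by $f_k=(x+\tau_k)/(2x+\tau_k)\le1$. We claim that $xf_1^2\cdots f_k^2\le\tau_k$. This is clear if $x\le\tau_k$. Otherwise $f_k^2\le4/9$, and it follows by induction. Hence
\begin{equation}\label{eq:ideal}
\langle\bar w_k,\C\bar w_k\rangle\le\tau_k\|v_*\|^2 .
\end{equation}

The difference $q_k=w_k-\bar w_k$ satisfies $q_0=0$ and
\[
(\T_k+\widehat\C)q_k=\T_kq_{k-1}-(\widehat\C-\C)\bar w_k+\Phi^*\A^*(\A\zeta+\vartheta).
\]
Take the inner product with $q_k$. The left side becomes $\|\T_k^{1/2}q_k\|^2+\|\A\Phi q_k\|^2$. The Cauchy--Schwarz inequality and $\tau_k\I\preceq\T_k\preceq\T_{k-1}$ then give
\[
\|\T_k^{1/2}q_k\|\le\|\T_{k-1}^{1/2}q_{k-1}\|+\tau_k^{-1/2}\|(\widehat\C-\C)\bar w_k\|+\|\A\zeta\|+\|\T_k^{-1/2}\Phi^*\A^*\vartheta\| .
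\]
By~\eqref{eq:Kstar} and~\eqref{eq:vstar}--\eqref{eq:ideal}, the second moments of the last three terms are bounded, respectively, by
\[
CnR_n\log^2n,\qquad \|\B\zeta\|^2\le CnR_n,\qquad \sigma^2\tr(\T_k^{-1}\C)\le\sigma^2K_*\le nR_n .
\]
Summing over $m$ steps gives $\Ex\|\B\Phi q_m\|^2\le CnR_n\log^4n$. Finally, $\B\widehat z-\B z=\B\Phi q_m+\B\Phi\bar w_m-\B\zeta$. The last two terms are controlled by~\eqref{eq:vstar} and~\eqref{eq:ideal}, because $\tau_m\le\tau_0/n\le\tau_0R_n$.
\end{proof}

\subsection{Discussion}

The analysis in~\cite{hydefuse} uses nonexpansiveness and irreducibility to show that the decimated iteration is a contraction. Lemma~\ref{lem:rings} explains why we do not try to quantify that contraction in general: with more than about $n^{1/4}$ clusters, it can degenerate for every pose. Theorem~\ref{thm:iter} needs only nonexpansiveness of the actual iteration. The new use of the kernel structure is in Proposition~\ref{prop:alias}. The rows of a stochastic matrix have unit $L^1$ norm, so they are small in $L^{6/5}$ as soon as they are small in $L^2$.

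Several ingredients are classical. The Fourier formula for the variance of a lattice sum goes back to Kendall~\cite{kendall}, and is usually applied to sets with a regular boundary~\cite{janacek}. Periodizations of general functions over all rotations of a lattice appear in~\cite{kolountzakis,kovrijkine}. Each $T_j$ is a version of Knapp's example for~\eqref{eq:ST}. Comparing an empirical iteration with its population version is standard in learning theory~\cite{yao}, and weakening the denoiser along the iterations is common practice in PnP~\cite{zhang}.

Our assumptions and those of the factorization results~\cite{li,liu,kanatsoulis,prevost,song} are not nested. Those results allow a fixed grid, and some allow spectra that are not determined by the MS pixel. Ours allow nonlinear spectral dependence and any spatial arrangement, and come with matching lower bounds.

The results have three limitations. First, the guide is built from the MS image alone, whereas~\cite{hydefuse} uses both images. Second, the bounds are informative when the denoiser averages over many HS pixels, which need not hold for a small search window. Third, the optimal rate is proved for a sequence of denoisers. We do not know whether one denoiser, run to its fixed point, attains it in all regimes.

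\section{Conclusion}

We determined the minimax error of HS-MS fusion when spectra depend regularly on the guide, the spatial structure is arbitrary, and the blur is invertible. A random placement of the HS grid makes the problem solvable, and PnP with kernel denoisers then attains the optimal rate. Relative to independent sampling, the lattice costs a single additional term, $n^{-(1+\alpha)/4}$, which no algorithm and no choice of pose can remove. The exact logarithmic factors at $\alpha=1/3$ and $\alpha=1$ remain open, as does the rate for smoothness $s>1$.

\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:cascade}}

Doubly stochastic matrices are nonexpansive and closed under multiplication. This gives the first claim and the bound on $\mu(\cV\circ\cW)$. A row of $\V\W$ is a row of $\V$ multiplied by $\W$, and it is also a convex combination of rows of $\W$. Its norm is therefore at most the largest row norm of either factor. Columns are handled by transposition.

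For the last claim, $\cW$ is an orthogonal projection, so $\mu(\cW)=\|\overline\cG\cW\|$. If $\U$ is constant on the classes, then $\B\U=\U$ on a fraction $\phi$ of each class. Hence
\[
\|\overline\cG\U\|^2\le\langle\U,\overline\cG\U\rangle\le\|\U\|^2-\gamma\|\B\U\|^2\le(1-\gamma\phi)\|\U\|^2 .
\]

\subsection{Proof of Proposition~\ref{prop:cluster}}

Averaging over a partition is a doubly stochastic orthogonal projection. Each cluster has between $N/(2K)$ and $2N/K$ pixels, so $\eps(\W_K)\le2r^2K/N=2K/n$.

The preimages of cluster $j$ lie in an interval of length $l_j$, where $\sum_jl_j\le1$. On this cluster, $z^\circ$ varies by at most $Cl_j^{s/d}$. Since $\alpha\le1$, concavity gives
\[
\rms(\W_Kz^\circ-z^\circ)^2\le\frac CK\sum_{j=1}^Kl_j^\alpha\le CK^{-\alpha}.
\]
The bound for $z$ follows because $\I-\W_K$ is nonexpansive.

\subsection{Proof of Lemma~\ref{lem:var}}

Extend $F$ by zero outside $\Omega$. The periodic function $t\mapsto\sum_{k\in\bbZ^2}F(\Q_\theta(k+t))$ is bounded and has Fourier coefficients $\widehat F(\Q_\theta m)$. By Parseval's identity, the variance in the lemma equals
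\begin{equation}\label{eq:kendall}
\sum_{m\in\bbZ^2\setminus\{0\}}I(|m|,F),\qquad I(\rho,F):=\frac1{2\pi}\int_0^{2\pi}|\widehat F(\rho\cos\theta,\rho\sin\theta)|^2d\theta .
\end{equation}

\emph{First bound.} We begin by showing that, for $0<h\le1$,
\begin{equation}\label{eq:modulus}
\|F(\cdot+he)-F\|_{L^{6/5}(\Re^2)}\le Ch^{5/6}\|F\|_* .
\end{equation}
On a line parallel to $e$, the image is a step function $f$ that vanishes outside $[0,M)$. For $j\in\bbZ$, let $V_j$ be the sum of the absolute jumps of $f$ in $[j,j+2]$. On $[j,j+1]$, the function $|f(\cdot+h)-f|$ is at most $V_j$, and its integral is at most $hV_j$. Thus
\[
\int_\Re|f(\cdot+h)-f|^{6/5}\le h\sum_jV_j^{6/5}.
\]
An absolute jump inside $(0,M)$ equals the integral of $r|\Delta_eF|$ over the pixel to its left. The jump at $0$ is at most $\int_0^1|f|$ plus the absolute jumps in $(0,1)$, and similarly at $M$. Therefore
\[
V_j\le C\int_{[j-1,j+3]\cap[0,M]}\big(|F|+r|\Delta_eF|\big).
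\]
Applying H\"older's inequality, summing over $j$, and integrating over the lines proves~\eqref{eq:modulus}.

Rescaling~\eqref{eq:ST} gives $I(\rho,G)\le C\rho^{-2/3}\|G\|_{6/5}^2$. Let $\rho\ge1$ and $h=1/(4\rho)$. If $|\xi|=\rho$, then $|\xi\cdot e|\in[\rho/\sqrt2,\rho]$ for one of the two coordinate vectors $e$. For that vector, $|\exp(2\pi ih\,\xi\cdot e)-1|\ge1$. Consequently,
\[
I(\rho,F)\le\sum_eI\big(\rho,F(\cdot+he)-F\big)\le C\rho^{-2/3}\rho^{-5/3}\|F\|_*^2 .
\]
Since $\sum_{m\ne0}|m|^{-7/3}<\infty$, the first bound follows.

\emph{Second bound.} Write the sum in~\eqref{eq:kendall} as $\int|\widehat F|^2d\nu$, where $\nu$ is the sum over $m\ne0$ of the uniform probability measures on the circles of radius $|m|$. Consider a disc of radius $h\le1$ centered at $\xi$. It meets at most $C(1+|\xi|)$ of these circles, counted with multiplicity. Each of them has $|m|\ge(1+|\xi|)/3$ and gives the disc mass at most $Ch/|m|$. So the disc has $\nu$-measure at most $Ch$.

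Fix a Schwartz function $\chi$ equal to $1$ on $[0,1]^2$, and let $g(\xi)=M^2\widehat\chi(M\xi)$. Then $\widehat F=\widehat F*g$, and the Cauchy--Schwarz inequality gives $|\widehat F|^2\le C|\widehat F|^2*|g|$. Covering the plane by discs of radius $1/M$, we find for every $\xi'$ that
\[
\int|g(\xi-\xi')|\,d\nu(\xi)\le C\sum_{k\in\bbZ^2}\frac{M^2}{(1+|k|)^3}\cdot\frac1M\le CM .
\]
By Plancherel's theorem, $\int|\widehat F|^2d\nu\le CM\|F\|_2^2$.

\subsection{Proof of Proposition~\ref{prop:alias}}

For $x$ in pixel $i$, let $w_x$ be the image given by $r^2$ times row $i$ of $\D$, so that $(\D u)(x)=\langle w_x,u\rangle$. The assumptions on the rows and columns of $\D$ say that $w_x\ge0$ and
\begin{equation}\label{eq:rows}
\|w_x\|_1=1,\qquad\|w_x\|_2^2\le\eps,\qquad\int_\Omega w_x(x')\,dx=1,\qquad\int_\Omega w_x(x')^2dx\le\eps .
\end{equation}
In particular, $\|w_x\|_{3/2}\le\|w_x\|_1^{1/3}\|w_x\|_2^{2/3}\le\eps^{1/3}$. Let $g=\B u$ and $F_x=(b*w_x)\,g$. Then
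\[
(\D\H u)(x)=\langle w_x,\H u\rangle=\sum_{v\in\Lambda\cap\Omega}F_x(v)-\int_\Omega F_x .
\]
We apply Lemma~\ref{lem:var} to $F_x$ and integrate over $x$.

Let $b'$ be any finitely supported kernel, let $g'$ be any image, and put $w'_x=|b'|*w_x$. H\"older's inequality with $5/6=1/3+1/2$ gives
\[
\|w_x'g'\|_{6/5}^2\le\big\|\sqrt{w_x'}\big\|_3^2\,\big\|\sqrt{w_x'}\,g'\big\|_2^2\le\|b'\|_1\,\eps^{1/3}\int_\Omega w_x'\,g'^2 .
\]
Integrating over $x$ and using the third relation in~\eqref{eq:rows}, we obtain
\begin{equation}\label{eq:holder}
\int_\Omega\|(b'*w_x)\,g'\|_{6/5}^2\,dx\le\eps^{1/3}\|b'\|_1^2\,\|g'\|^2 .
\end{equation}
Now $\Delta_eF_x=(\Delta_eb*w_x)\,g(\cdot+e/r)+(b*w_x)\,\Delta_eg$, where the shift is periodic. Hence~\eqref{eq:holder} yields
\[
\int_\Omega\|F_x\|_*^2\,dx\le C\eps^{1/3}\Big(a^2\|g\|^2+r^2\sum_e\|\Delta_eg\|^2\Big).
\]
On the other hand, $(b*w_x)^2\le b*w_x^2$ by Jensen's inequality. So the last relation in~\eqref{eq:rows} gives $\int_\Omega\|F_x\|_2^2\,dx\le\eps\|g\|^2$. These two estimates imply~\eqref{eq:alias}, because
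\[
\|g\|\le\|u\|,\qquad 1\le a\le3r,\qquad r\|\Delta_eg\|\le\min\{a\|u\|,\,2r\|g\|\}.
\]

Finally, $(\D\A^*\vartheta)(x)=\langle\A w_x,\vartheta\rangle$ has variance $\sigma^2\|\A w_x\|^2\le\sigma^2\beta\eps$. Integrating over $x$ and using $\gamma^2\beta\le1$ gives the noise bound.

\subsection{Proof of Lemma~\ref{lem:rings}}

The set $T_j\subset E_j$ has area at least $cM^2/K\ge c'n^{3/4}$. Its distance from the boundary of its sector is at least $(M/8)\sin(2\pi/(3K))\ge cn^{1/4}$, and its distance from $\partial\Omega$ is at least $M/4$. Pixels have diameter less than $1$, so the claims on disjointness and distance follow for large $n$.

Fix a pose and let $u=\Q_\theta(1,0)^\top$. There is a $\tau\in\Re$ such that $(v-o)\cdot u\in\tau+\bbZ$ for all $v\in\Lambda$. Consider the $100$ consecutive sectors that start with the one containing the direction $u$. Their indices cover all residues modulo $100$, so one of them satisfies
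\[
\dist\big(j/100-\tau-1/2,\ \bbZ\big)\le1/200 .
\]
For $x\in T_j$, the angle between $x-o$ and $u$ is at most $200\pi/K$. Since $K^2\ge9\cdot10^6M$,
\[
0\le|x-o|-(x-o)\cdot u\le\frac M8\Big(\frac{200\pi}K\Big)^2\le\frac1{100}.
\]
It follows that, for all $x\in T_j$ and $v\in\Lambda$,
\[
|x-v|\ge\dist\big((x-o)\cdot u,\ \tau+\bbZ\big)\ge\frac12-\frac1{200}-\frac1{100}-\frac1{100}=0.475>\frac{\sqrt2}3 .
\]
A pixel has diameter $\sqrt2/r\le\sqrt2/3$. Thus no pixel that meets $T_j$ contains a lattice point.

\subsection{Proof of Proposition~\ref{prop:lower}}

In this proof, constants may depend on $b,r,d,s$. The reciprocal of the frequency response of $b$ is real analytic, so its Fourier coefficients decay exponentially. The operator $\B^{-1}$ is periodic convolution with these coefficients. Let $C_b$ be the sum of their absolute values, so that $\|\B^{-1}u\|_\infty\le C_b\|u\|_\infty$. We also use $\|u\|\ge\|\B u\|$, and the fact that every pose leaves at least $7/9$ of the pixels unsampled.

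For (a), let $U$ be the set of unsampled pixels and $u=\B^{-1}\one_U/C_b$. Take $p_i=((1+u_i)/2,0,\dots,0)$. Both $u/2$ and $-u/2$ belong to $\cZ(p)$, and $\A u=0$. Any estimator therefore has mean squared error at least $\rms(u/2)^2\ge7/(36C_b^2)$ on one of them.

For (b), we give three constructions and use the one with the largest bound. None depends on the pose. For an integer $K\ge1$, let $h=1/(3\lceil K^{1/d}\rceil)$, so that $h^{2s}$ is comparable to $K^{-\alpha}$. Choose $c_1,\dots,c_K$ so that the cubes $c_j+[-h,h]^d$ lie in $[0,1]^d$ and are at least $h$ apart. Let $\chi_1,\dots,\chi_K$ be independent uniform signs.

\emph{The term $\eta^2+n^{-\alpha}$.} Take $K=N$, $p_i=c_i$, and $z=\kappa\B^{-1}\chi$, where $\kappa=\max\{\eta,h^s/2\}/C_b$. Then~\eqref{eq:class} holds with $z^\circ=0$ or with $z^\circ=z$. The signs at unsampled pixels are independent of $y$. Since $\|\widehat z-z\|\ge\|\B\widehat z-\kappa\chi\|$, the mean squared error is at least $7\kappa^2/9\ge c(\eta^2+n^{-\alpha})$.

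\emph{The noise term.} This is Assouad's argument~\cite{tsybakov}. We may assume that $(\sigma^2/n)^{\alpha/(1+\alpha)}\ge n^{-\alpha}$, so that $K=\lceil(n/\sigma^2)^{1/(1+\alpha)}\rceil\le n$. Split the pixels into groups $G_1,\dots,G_K$ whose sizes differ by at most one. On $G_j$, put $p_i=c_j$ and $z_i=\kappa\chi_j$, where $\kappa=h^s/2$. Then $z\in\cZ(p)$.

The vectors $\A\one_{G_j}$ are nonnegative and add up to the all-ones vector, so $\sum_j\|\A\one_{G_j}\|^2\le2n$. For at least half of the indices $j$, therefore,
\[
\frac{\kappa^2\|\A\one_{G_j}\|^2}{\sigma^2}\le\frac{4\kappa^2n}{K\sigma^2}\le C .
\]
Given the other signs, such a $\chi_j$ is observed in Gaussian noise at a bounded signal-to-noise ratio. Its expected conditional variance is thus at least $c$. The mean squared error is then at least $c\kappa^2\ge c'(\sigma^2/n)^{\alpha/(1+\alpha)}$.

\emph{The term $n^{-(1+\alpha)/4}$.} Take $K$ and $E_j$ from Lemma~\ref{lem:rings}, and let $u_j=\B^{-1}\one_{E_j}$. Assign each pixel $i\in\{1,\dots,N\}$ to a sector containing its center. If that sector is $j$, put
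\[
p_i=c_j+h\Big(\frac{u_j(i)}{C_b},\ \frac iN,\ 0,\dots,0\Big).
\]
Define
\[
z=\kappa\sum_{j=1}^K\chi_ju_j,\qquad \kappa=\frac{h^s}{3(C_b+2)} .
\]

We check~\eqref{eq:class} with $z^\circ=z$. The $E_j$ are disjoint, so $\|z\|_\infty\le\kappa C_b\le h^s/3$. This settles the H\"older condition for pixels in different sectors. For a pixel $i$ in sector $j$, exponential decay and Lemma~\ref{lem:rings} give
\[
\sum_{j'\ne j}|u_{j'}(i)|\le C\exp(-cn^{1/4})\le\frac1N
\]
when $n\ge n_0$. Let $i\ne i'$ lie in sector $j$, and put $x=|p_i-p_{i'}|/h$. Then $1/N\le x\le3$, and
\[
|z_i-z_{i'}|\le\kappa\Big(|u_j(i)-u_j(i')|+\frac2N\Big)\le\kappa(C_b+2)\,x\le3\kappa(C_b+2)\,x^s=|p_i-p_{i'}|^s .
\]
So $z\in\cZ(p)$ for every choice of signs.

Now fix any pose, and choose $j$ with $\S\one_{E_j}=0$. Then $\A u_j=0$, so $\chi_j$ is independent of $y$. On $E_j$ we have $\B z=\kappa\chi_j$. Hence
\[
\frac1n\Ex\|\widehat z-z\|^2\ge\frac1n\Ex\|\B\widehat z-\B z\|^2\ge\frac{\kappa^2\,\mathrm{area}(E_j)}n\ge cK^{-\alpha}n^{-1/4}\ge c'n^{-(1+\alpha)/4}.
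\]
This completes the proof.

\end{document}
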